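# A Short Proof of the Local Dictatorship Theorem for Strategically Simple Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers and Li showed that, on rich domains of utility functions and beliefs, a mechanism is strategically simple if and only if it has a "local dictator" at every admissible profile of ordinal preferences. Their setting has finite mechanisms, strict preferences, no duplicate strategies, and no strategy that is dominated for every admissible utility function. We give a short, self-contained proof of their theorem under the same assumptions. The difficult direction follows from one explicit utility function, one application of the intermediate value theorem, and the uniqueness of the digits of an integer.

## 1. Introduction

A participant in a mechanism may have a good idea of what the others want, and no idea of what they believe. Börgers and Li [3] call a mechanism "strategically simple" if the first kind of information is always enough. Given any belief about the others' utility functions, an agent must have a strategy that is optimal no matter which undominated strategies the others pick. A take-it-or-leave-it offer is an example: the responder has a dominant strategy, so the proposer needs only a belief about the responder's valuation.

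The main theorem of [3] identifies the mechanisms with this property. It concerns finite mechanisms and strict preferences, and it excludes strategies that are duplicates or are dominated for every admissible utility function. It also assumes a "rich" domain: every utility representation of an admissible preference is admissible, and so is every belief about the others' admissible utility functions. Fix a preference profile and delete the strategies that are weakly dominated by pure strategies. An agent is a "local dictator" if her strategy alone determines the outcome in what remains. The theorem says that a mechanism is strategically simple exactly when there is a local dictator at every admissible profile.

The difficulty lies in showing that a local dictator must exist. The argument in [3] has two long steps. One links best responses by an iteratively constructed chain of beliefs. The other obtains a suitable utility function from four outside results, a recursion, and a perturbation. The proof given here needs neither construction, and it invokes no result from the literature.

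The idea is as follows. Give an agent the losses $1,K,K^2,\ldots$ from her first, second, third, … choice, where $K$ is a large integer. Each of her undominated strategies is then the unique best response to a belief that we can write down. Now let some probability move between two strategy profiles that are undominated for the same preferences of the others, and ask how her *minimal* expected loss changes, per unit of probability moved. The answer varies continuously with the rest of her belief. Under strategic simplicity it has only finitely many possible values, so it is constant. This yields an equation between two sums of two powers of $K$, and the local dictator can be read off from its digits.

Section 2 sets out the model, and Section 3 shows the continuity argument at work in an example. Section 4 states the theorem. Section 5 explains which ideas come from earlier work, and Section 6 comments on the assumptions. The complete proof is in Appendix A.

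## 2. Definitions

The model is that of [3]. The set of agents is $I=\{1,\ldots,n\}$, and $A$ is a finite set of at least two outcomes. A mechanism is a function $g:\prod_{i}S_i\to A$, where each strategy set $S_i$ is finite and non-empty. The subscript $-i$ indicates a profile, or a product of sets, over the agents other than $i$. We write $\Delta(X)$ for the Borel probability measures on $X$, and $\delta_x$ for the unit mass at $x$.

Let $\mathcal U$ be the set of one-to-one functions from $A$ to $\mathbb R$ with minimum $0$ and maximum $1$. Agent $i$ maximizes expected utility, and her utility function lies in a non-empty Borel set $\mathbf U_i\subseteq\mathcal U$. One strategy weakly dominates another if it does at least as well against every element of $S_{-i}$, and better against some. The set $U\!D_i(u_i)$ consists of the strategies that no pure or mixed strategy weakly dominates for $u_i$. As in [3], two assumptions are maintained throughout.

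- **(A1)** If $s_i\neq s_i'$, then $g(s_i,s_{-i})\ne g(s_i',s_{-i})$ for some $s_{-i}\in S_{-i}$.
- **(A2)** Every $s_i\in S_i$ belongs to $U\!D_i(u_i)$ for some $u_i\in\mathbf U_i$.

A "utility belief" of agent $i$ is an element of $\Delta(\mathbf U_{-i})$, and a "strategic belief" is an element of $\Delta(S_{-i})$. The admissible utility beliefs form a non-empty set $\mathbf M_i\subseteq\Delta(\mathbf U_{-i})$.

**Definition 1.** A strategic belief and a utility belief are "compatible" if they are the two marginals of a probability measure on $S_{-i}\times\mathbf U_{-i}$ that is supported on the pairs $(s_{-i},u_{-i})$ with $s_{-i}\in U\!D_{-i}(u_{-i})$.

**Definition 2.** The mechanism is "strategically simple" if, for all $i\in I$, $u_i\in\mathbf U_i$ and $\mu_i\in\mathbf M_i$, a single strategy in $U\!D_i(u_i)$ maximizes expected utility over $S_i$ against every strategic belief compatible with $\mu_i$.

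We also need ordinal notions. Let $\mathcal R$ be the set of linear orders on $A$. For $R_i\in\mathcal R$, let $\mathcal U(R_i)$ be the set of elements of $\mathcal U$ that represent $R_i$. Let $U\!D_i(R_i)$ be the set of strategies that no *pure* strategy weakly dominates given $R_i$, and put $U\!D(R)=\prod_i U\!D_i(R_i)$. Directly from the definitions,

$$U\!D_i(u_i)\subseteq U\!D_i(R_i)\qquad\text{for all } u_i\in\mathcal U(R_i). \tag{1}$$

**Definition 3.** Agent $i$ is a "local dictator" at $R\in\mathcal R^n$ if, for each $s_i\in U\!D_i(R_i)$, the function $g(s_i,\cdot)$ is constant on $U\!D_{-i}(R_{-i})$.

## 3. An Example

In the following mechanism agent 1 chooses a row and agent 2 chooses a column.

|      | $t$ | $t'$ | $t''$ |
|------|-----|------|-------|
| $s$  | $c$ | $d$  | $a$   |
| $s'$ | $b$ | $c$  | $b$   |

Agent 1's preference is $abcd$, listed from best to worst, so both rows are undominated. Agent 2's preference is either $cdba$ or $abcd$. In the first case her undominated strategies are $t$ and $t'$, and there is no local dictator. In the second case $t''$ is dominant. If agent 1 knows agent 2's preference, his choice is easy: $s'$ in the first case, and $s$ in the second. Strategic simplicity fails only for intermediate beliefs.

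To find such beliefs, give agent 1 the losses $1,10,100,1000$ from $a,b,c,d$, and let him attach odds $1:\lambda$ to the two cases. The strategic beliefs proportional to $\delta_t+\lambda\delta_{t''}$ and to $\delta_{t'}+\lambda\delta_{t''}$ are both compatible with these odds. His minimal losses under the two weightings differ by

$$f(\lambda)=\min\{100+\lambda,\;10+10\lambda\}-\min\{1000+\lambda,\;100+10\lambda\}.$$

If $s'$ attains both minima, the terms in $\lambda$ cancel and $f(\lambda)=-90$. This happens for $\lambda\le10$. If $s$ attains both, then $f(\lambda)=-900$. This happens for $\lambda\ge100$. Being continuous, $f$ must also take the values in between, and where it does, neither row is optimal for both beliefs.

## 4. Characterization

The following is Theorem 1 of [3].

**Theorem 1 (Börgers and Li).** *Assume (A1) and (A2). For each $i\in I$, let $\mathcal R_i\subseteq\mathcal R$ be non-empty, and let*

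$$\mathbf U_i=\bigcup_{R_i\in\mathcal R_i}\mathcal U(R_i),\qquad \mathbf M_i=\Delta(\mathbf U_{-i}).$$

*The mechanism is strategically simple if and only if there is a local dictator at every $R\in\prod_i\mathcal R_i$.*

Informally, once ordinal preferences are fixed and dominated strategies are discarded, at most one agent can still affect the outcome. Who that agent is may change with the preferences.

The proof of necessity consists of two claims. Claim 1 provides, for each undominated strategy, a belief to which it is the unique best response. Such a belief takes over the role of $t''$ in the example. Claim 2 is the example's continuity argument in general form.

## 5. Related Literature

The theorem, and the overall plan of our proof, are due to Börgers and Li [3]. They too select a very concave utility function with distinct utility differences, derive an equality between payoff differences, and convert it into a statement about outcomes. Shifting probability between the undominated strategies of one type, and moving along a segment of beliefs, are also their ideas. Our argument for sufficiency is theirs, with an added check that the common best response is not dominated by a mixed strategy. Li [5] surveys the result. We know of no proof other than that of Börgers and Li, and our comparisons refer to their December 2018 version, where it takes about seven pages.

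The simplification is in the proof of necessity. Their Claims A.1 and A.2 follow the best responses themselves from one belief to the next, which requires an iteration and repeated appeals to upper hemi-continuity. Our Claim 2 follows one continuous real-valued function instead, so ties and switches among best responses need no attention. Their Claim A.3 draws on Börgers [2], Weinstein [7], Pearce [6], and Bertsimas and Tsitsiklis [1], and then constructs and perturbs a utility function. Our Claim 1 is a direct calculation, and the same formula makes utility differences distinct. Their Claims A.4 and A.5 and their concluding case analysis are replaced by one comparison of digits.

The idea behind Claim 1 is not new. Börgers [2] showed that strategies undominated in an ordinal sense are best responses for a suitable utility representation. Gafarov and Salcedo [4] showed that sufficient risk aversion makes strict dominance by mixed strategies coincide with dominance by pure strategies, and Weinstein [7] characterized rationalizability under extreme risk aversion. We need a version for weak dominance and unique best responses, and we prove it directly.

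## 6. Discussion

The proof shows how much richness is needed. With (A1) and (A2) in force, it applies unchanged whenever three conditions hold for each $i$:

- every element of $\mathbf U_i$ represents a preference in $\mathcal R_i$;
- for each $R_i\in\mathcal R_i$, the set $\mathbf U_i$ contains the function $u_i^*$ defined in (2) below;
- $\mathbf M_i$ contains all utility beliefs with finite support.

These conditions still call for strong risk aversion, to a degree that depends on the size of the mechanism, and for correlated beliefs. Our proof therefore does not extend the theorem to quasi-linear domains or to independent beliefs, two cases that [3] leaves open.

## Appendix A. Proof of Theorem 1

Once an agent $i$ is fixed, $s,s',z$ denote elements of $S_i$, and $t,t',x$ denote elements of $S_{-i}$.

**Sufficiency.** Suppose that every admissible profile has a local dictator. Fix $i$, $R_i\in\mathcal R_i$, $u_i\in\mathcal U(R_i)$ and $\mu_i\in\mathbf M_i$. Take $s,s'\in U\!D_i(u_i)$; by (1), both lie in $U\!D_i(R_i)$. For each admissible $R_{-i}$, the difference $u_i(g(s,t))-u_i(g(s',t))$ takes a single value $\gamma(R_{-i})$ as $t$ ranges over $U\!D_{-i}(R_{-i})$. Indeed, if $i$ is a local dictator at $(R_i,R_{-i})$, neither term depends on $t$, and if another agent is, the two terms are equal.

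By (1) and Definition 1, under every strategic belief compatible with $\mu_i$, the expected utilities of $s$ and $s'$ therefore differ by

$$\sum_{R_{-i}}\gamma(R_{-i})\,\mu_i\big(\{u_{-i}: u_{-i}\text{ represents }R_{-i}\}\big).$$

So all compatible beliefs rank $U\!D_i(u_i)$ in the same way. A top-ranked element is optimal in $S_i$ against all of them, because every belief has a best response in $U\!D_i(u_i)$. To see this last fact, take among the best responses one with the largest sum $\sum_x u_i(g(s,x))$. A mixed strategy that weakly dominated it would use only best responses, and one of these would have a larger sum.

**Necessity.** Suppose that the mechanism is strategically simple, and fix $R\in\prod_i\mathcal R_i$. Choose an integer $K\ge3$ with $K>|S_{-i}|$ for all $i$. For each agent $i$, let $r_i(a)$ be the number of outcomes that $R_i$ ranks strictly above $a$, and define

$$\ell_i(a)=K^{r_i(a)},\qquad u_i^*(a)=\frac{K^{|A|-1}-\ell_i(a)}{K^{|A|-1}-1}. \tag{2}$$

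Then $u_i^*\in\mathcal U(R_i)\subseteq\mathbf U_i$. For a non-negative weight vector $q$ on $S_{-i}$, write

$$L_i(s,q)=\sum_{x\in S_{-i}}q(x)\,\ell_i(g(s,x)).$$

With utility function $u_i^*$ and a strategic belief proportional to $q$, maximizing expected utility is the same as minimizing the loss $L_i(\cdot,q)$.

**Claim 1.** *For every agent $i$ and every $s\in U\!D_i(R_i)$, there is a positive weight vector $p$ such that $s$ is the unique minimizer of $L_i(\cdot,p)$. Consequently $U\!D_i(R_i)\subseteq U\!D_i(u_i^*)$.*

*Proof.* Put $p(x)=1/\ell_i(g(s,x))$. Then $L_i(s,p)=|S_{-i}|<K$. Any other strategy $z$ neither duplicates $s$, by (A1), nor weakly dominates it. As preferences are strict, $z$ gives a strictly worse outcome than $s$ against some $x$. That $x$ alone contributes at least $K$ to $L_i(z,p)$. This proves the first assertion. The second follows, because a mixed strategy that weakly dominated $s$ for $u_i^*$ would have a smaller loss than $s$ under $p$. ∎

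**Claim 2.** *For every agent $i$ and all $t,t'\in U\!D_{-i}(R_{-i})$, the difference*

$$h(s)=\ell_i(g(s,t))-\ell_i(g(s,t'))$$

*is the same for all $s\in U\!D_i(R_i)$.*

*Proof.* Fix $s\in U\!D_i(R_i)$, take $p$ from Claim 1, and define for $\lambda\ge0$:

$$f(\lambda)=\min_{z\in S_i}L_i(z,\delta_t+\lambda p)-\min_{z\in S_i}L_i(z,\delta_{t'}+\lambda p).$$

If one strategy $z\in S_i$ attains both minima, the terms $\lambda L_i(z,p)$ cancel, and $f(\lambda)=h(z)$.

Such a strategy exists for every $\lambda$. By (A2), we can choose for each $x\in S_{-i}$ a profile $w(x)\in\mathbf U_{-i}$ with $x\in U\!D_{-i}(w(x))$. By Claim 1, applied to the other agents, $t,t'\in U\!D_{-i}(u^*_{-i})$. Hence the two measures

$$\delta_{(t,\,u_{-i}^*)}+\lambda\sum_x p(x)\,\delta_{(x,\,w(x))}\qquad\text{and}\qquad \delta_{(t',\,u_{-i}^*)}+\lambda\sum_x p(x)\,\delta_{(x,\,w(x))}$$

satisfy the support condition in Definition 1. Their marginals on $\mathbf U_{-i}$ coincide, and their marginals on $S_{-i}$ are $\delta_t+\lambda p$ and $\delta_{t'}+\lambda p$. After normalization, these two weight vectors are thus compatible with the same utility belief. By strategic simplicity they have a common best response for $u_i^*$, and it attains both minima.

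The continuous function $f$ therefore takes its values in the finite set $h(S_i)$. By the intermediate value theorem it is constant. For large $\lambda$, the strategy $s$ itself attains both minima, because it is the unique minimizer of $L_i(\cdot,p)$. Hence $h(s)=f(0)$, and $f(0)$ does not depend on $s$. ∎

**Completing the proof of Theorem 1.** If $g$ is constant on $U\!D(R)$, every agent is a local dictator. Otherwise, move between two elements of $U\!D(R)$ with different outcomes, one coordinate at a time. This produces an agent $i$ and a profile $t\in U\!D_{-i}(R_{-i})$ such that $g(\cdot,t)$ is not constant on $U\!D_i(R_i)$.

Take any $s\in U\!D_i(R_i)$ and any $t'\in U\!D_{-i}(R_{-i})$. Choose $s'\in U\!D_i(R_i)$ with $g(s',t)\ne g(s,t)$. By Claim 2,

$$\ell_i(g(s,t))+\ell_i(g(s',t'))=\ell_i(g(s',t))+\ell_i(g(s,t')).$$

Each side is a sum of two powers of $K\ge3$. By the uniqueness of base-$K$ expansions, the same two powers appear on both sides. Since $\ell_i$ is one-to-one, $g(s,t)$ equals $g(s',t)$ or $g(s,t')$. The choice of $s'$ excludes the former, so $g(s,t')=g(s,t)$. As $s$ and $t'$ were arbitrary, agent $i$ is a local dictator at $R$. ∎
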